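\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,latexsym}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An Asymptotically Sharp Stability Threshold\\ for Queue-Free Transactional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transactional memory in which every transaction is run by an autonomous thread that learns only whether its own invocations commit or abort.
There are $m$ shared objects, a transaction accesses at most $k$ of them, and an oblivious adversary generates transactions with rate~$\rho$ and burstiness~$b$ at each object.
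Busch, Chlebus, Kowalski and Poudel showed that deterministic threads cannot be stable at any positive rate.
We show that for randomized threads, which know the round number and the adversary's parameters, the threshold for bounded expected backlog is $\frac{1+o(1)}{ek}$ as $k\to\infty$ with $k=o(\sqrt m)$.
This is smaller than the threshold of centralized scheduling by a factor of $e+o(1)$.
The main result is the impossibility part, which holds for $b\ge 2k$ and allows threads unlimited memory and shared random bits.
For all $k$ and $m$ and every fixed $\delta>0$, we give a scheduler that is stable for $\rho\le\frac{1-\delta}{ek}$ and has expected delay $O(k(b+\log k))$, independently of~$m$.

\medskip
\noindent
\textbf{Key words:}
Transactional memory, contention resolution, randomized scheduler, adversarial model, stability, correlation inequality.
\end{abstract}

\section{Introduction}
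\label{sec:introduction}

We ask how much load a transactional memory can sustain when nobody coordinates its threads.
A thread invokes its transaction.
If the transaction aborts, then the thread waits and tries again, and if it commits, then the thread disappears.
Contention management by randomized backoff works in this way.
We want to know the best rate that any rule for waiting can attain.

We use the model of Busch, Chlebus, Kowalski and Poudel~\cite{BCKP}.
A system has $m$ shared objects and operates in rounds.
A transaction takes one round and needs exclusive access to at most $k$ objects.
Transactions that are invoked together and share an object all abort.
An adversary of type $(\rho,b)$ generates, in any $t$ consecutive rounds, at most $\rho t+b$ transactions that use any one object.
A scheduler is stable if the backlog stays bounded.

Busch et al.\ gave stable schedulers for rates of order $\max\{\frac1k,\frac1{\sqrt m}\}$ in two settings.
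In one, the scheduler is centralized.
In the other, transactions are queued at permanent processors, which exchange messages by deliberately causing aborts.
Their third setting, called \emph{queue-free}, has one autonomous thread for each transaction.
Here they showed that no deterministic scheduler is stable at a positive rate, because two identical threads never break their symmetry.
Random bits remove this obstacle, and the question becomes what the lack of coordination itself costs.

A calculation in the style of slotted ALOHA~\cite{Roberts} suggests an answer.
Suppose that invocations are independent and that each object sees $\lambda$ of them per round on average.
An invocation then finds all its $k$ objects free with probability about $e^{-k\lambda}$.
An object completes about $\lambda e^{-k\lambda}\le\frac1{ek}$ transactions per round.
The assumption of independence is not justified, however.
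Threads can base their actions on a common clock and on the names of their objects.
The threads that are still pending are correlated through all their earlier collisions, and a scheduler has unlimited time to build up such correlations.
We prove that these correlations are asymptotically of no help.

\paragraph{The contributions.}

Let $\rho^*(k,m)$ be the supremum of the rates at which, for every burstiness, some randomized distributed queue-free scheduler keeps the expected backlog bounded against an oblivious adversary.
The scheduler may depend on the adversary's type, and threads know the round number.
We prove that
\begin{equation}
\label{eqn:main}
\rho^*(k,m)=\frac{1+o(1)}{ek}
\qquad\text{as } k\to\infty \text{ and } m/k^2\to\infty .
\end{equation}
The centralized threshold in this range is $\frac{1+o(1)}{k}$, so autonomy costs a factor of $e+o(1)$.

The main result is Theorem~\ref{thm:lower-bound}, the impossibility part of~\eqref{eqn:main}.
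For each scheduler, it gives a periodic generation pattern with burstiness $2k$ on which the expected backlog grows linearly along an infinite sequence of rounds.
No two transactions in this pattern have both the same objects and the same generation round, so symmetry plays no role.
The proof uses a single property of autonomous threads, namely that adding transactions never cancels an invocation.
We show that every rule with this property obeys the ALOHA bound asymptotically, in every single round, on a sparse random hypergraph of slightly uncertain density.

Theorem~\ref{thm:scheduler} gives the matching scheduler, for all $k$ and~$m$.
At rates up to $\frac{1-\delta}{ek}$, for a fixed $\delta>0$, the expected delay is $O(k(b+\log k))$ and the expected backlog at an object is $O(b+\log k)$.
Its threads need to know $k$, $b$, $\delta$ and the round number.
They need not know $m$ or which objects they access.
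A variant shows that $\rho^*(k,m)=\Theta(\max\{\frac1k,\frac1{\sqrt m}\})$ for all $k$ and~$m$.
We do not determine the exact constant when $k$ is fixed or when $k=\Omega(\sqrt m)$.
Table~\ref{table:comparison} summarizes the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
Scheduler & Stability impossible & Stability achieved\\
\hline\hline
centralized & $\rho\ge\frac{1+o(1)}{k}$ \ (Section~\ref{sec:preliminaries}) & $\rho<\frac1k$ \ (Section~\ref{sec:preliminaries})\\
\hline
queue-free, deterministic & $\rho>0$ \ \cite{BCKP} & \\
\hline
queue-free, randomized & $\rho\ge\frac{1+o(1)}{ek}$ \ (Section~\ref{sec:lower-bound}) & $\rho<\frac1{ek}$ \ (Section~\ref{sec:scheduler})\\
\hline
\end{tabular}
\caption{\label{table:comparison}
Generation rates for schedulers that know the type of an oblivious adversary.
The impossibility results assume sufficiently large burstiness, and $o(1)$ refers to $k\to\infty$ and $m/k^2\to\infty$.
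As in~\cite{BCKP}, we call impossibility results lower bounds.}
\end{table}

\paragraph{Related work.}

Busch et al.~\cite{BCKP} proved that no scheduler is stable above the rate $\max\{\frac2{k+1},\frac2{\lfloor\sqrt{2m}\rfloor}\}$.
For $k\le\sqrt m$, their centralized scheduler handles the rate $\frac1{4k}$ and their queue-based scheduler handles rates below $\frac1{6k}$.
Both are deterministic and, unlike ours, do not use the value of~$b$.
Adhikari, Busch and Kowalski~\cite{ABK} carried the model over to blockchain sharding, where shards exchange messages.
Centralized scheduling amounts to coloring the edges of a hypergraph.
The role of projective planes as extremal examples there is classical; see F\"uredi, Kahn and Seymour~\cite{FKS}.
Randomized contention managers that settle a conflict by comparing priorities were studied by Schneider and Wattenhofer~\cite{SW}.
In our model a conflict has no winner.

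With one object, a distributed queue-free scheduler is an acknowledgement-based protocol for a multiple-access channel.
For Poisson arrivals and no global clock, Kelly~\cite{Kelly} showed that such protocols are unstable above a rate of about $0.567$, and Goldberg, Jerrum, Kannan and Paterson~\cite{GJKP} improved this to $0.531$.
Goldberg and Lapinskas~\cite{GL} proved Aldous's conjecture that every backoff protocol is unstable at every positive rate.
With a global clock, Goldberg, MacKenzie, Paterson and Srinivasan~\cite{GMPS} obtained constant expected delay for Poisson rates below~$1/e$.
Our scheduler follows their idea of passing rare failures to a hierarchy of longer time intervals with reserved rounds.
Bender et al.~\cite{BFHKL} analyzed backoff under adversarial arrivals, and Cai et al.~\cite{Cai} studied the effect of a global clock on latency.
Kesselheim~\cite{Kesselheim} turned static schedules into stable dynamic ones for wireless interference models, including conflict graphs.
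We know of no earlier result that identifies the leading constant for arbitrary acknowledgement-based protocols when each request needs many resources.

\section{Technical Preliminaries}
\label{sec:preliminaries}

Rounds are numbered $1,2,\ldots$.
The \emph{type} of a transaction is the nonempty set of objects it accesses.
Its \emph{weight} is the size of this set, which is at most~$k$.
Two transactions \emph{collide} if their types intersect.
An invoked transaction commits if no transaction colliding with it is invoked in the same round.
Otherwise it aborts and remains \emph{pending}.

\paragraph{Adversaries.}

A \emph{generation pattern} is a set of transactions, each with a type and a generation round.
It is of \emph{type $(\rho,b)$}, where $0<\rho\le1$ and $b$ is a positive integer, if each object is used by at most $\rho t+b$ of the transactions generated in any $t$ consecutive rounds.
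The adversary is oblivious: it knows the scheduler, but it fixes the pattern before the random bits are drawn.

\paragraph{Scheduling transactions.}

Unless we call it centralized, a \emph{scheduler} is randomized, distributed and queue-free.
This means that each transaction has its own thread, which decides in each round whether to invoke it.
The decision may depend on the transaction's type and generation round, the current round, the thread's own history, private random bits, and random bits shared by all threads.
Pausing gives no feedback, an abort reveals only that an abort occurred, and a commit ends the thread.

Fix all the random bits.
The \emph{plan} of a thread is the set of rounds in which it would invoke its transaction if all its invocations aborted.
A pending thread has seen nothing but aborts.
Hence, in every execution, a thread follows its plan until it commits.
This gives a monotonicity property that is familiar from multiple-access channels; see~\cite{GJKP}.

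\begin{lemma}
\label{lem:monotone}
Consider two executions.
Suppose that every transaction of the first occurs in the second with the same generation round and plan, and that every pair colliding in the first also collides in the second.
Then a transaction that is pending, or invoked, at a round of the first execution is pending, or respectively invoked, at that round of the second.
\end{lemma}

\begin{proof}
We use induction on the round.
The claim about pending transactions implies the claim about invoked ones for the same round, since the plans agree.
A transaction that stays pending in the first execution either pauses or is invoked together with a colliding transaction.
The same then happens in the second execution.
\end{proof}

\paragraph{Performance metrics.}

Let $Q_t$ be the number of transactions pending at the end of round~$t$.
A scheduler is \emph{stable} against an adversary of type $(\rho,b)$ if $\sup_t\E Q_t<\infty$ for every pattern of this type.
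The \emph{delay} of a transaction is the number of rounds from its generation to its commit.
The \emph{threshold} $\rho^*(k,m)$ is the supremum of those $\rho$ for which, for every~$b$, some scheduler is stable against an adversary of type $(\rho,b)$.

\paragraph{Intersecting sets.}

We use a standard construction from finite geometry.
Let $q$ be a prime, and call the $q(q+1)$ elements of $(\mathbb Z_q\cup\{\infty\})\times\mathbb Z_q$ \emph{cells}.
For $y=(y_1,y_2)\in\mathbb Z_q^2$, let
\[
B_y=\{(a,\,y_1+ay_2):a\in\mathbb Z_q\}\cup\{(\infty,y_2)\}.
\]
Each of these $q^2$ sets has $q+1$ cells, and each cell lies in exactly $q$ of the sets.
Any two sets $B_y$ and $B_{y'}$ intersect, because either $y_2=y_2'$ or the equation $y_1+ay_2=y_1'+ay_2'$ has a solution~$a$.

This also gives the centralized threshold that we use for comparison.
Treat the cells as objects, and generate one transaction of each type $B_y$ once every $q^2-1$ rounds.
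The rate is $q/(q^2-1)$, and the backlog grows because at most one transaction commits per round.
If $m\ge k^2$, then we may take the largest prime $q<k$, which makes this rate $(1+o(1))/k$.
Conversely, if $\rho<1/k$, choose $W$ with $k(\rho W+b)\le W$.
Among the transactions generated in $W$ consecutive rounds, each collides with fewer than $W$ others.
A centralized scheduler can color them greedily and execute them in the next $W$ rounds.

\paragraph{Random sets.}

Let $H$ contain each element of a finite set independently with probability~$p$.
We write $H+g$ for $H\cup\{g\}$ and $H-g$ for $H\setminus\{g\}$.
Harris's inequality~\cite{Harris} says that if $\varphi(H)$ is nondecreasing and $D$ is a decreasing event, then
\[
\E[\varphi\mid D]\le\E\varphi\le\E[\varphi\mid\text{not }D],
\]
whenever the conditioning events have positive probability.
The Margulis--Russo formula~\cite{Russo} says that a nonincreasing function $u(H)\in\{0,1\}$ satisfies
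\[
\frac{d}{dp}\,\E u=-\sum_g\Pr[u(H+g)\ne u(H-g)].
\]

\section{A Lower Bound}
\label{sec:lower-bound}

We first bound the progress that is possible in one round, in an abstract setting.
Then we turn this bound into a generation pattern.
Throughout this Section, $r$ is a sufficiently large integer, and constants in $O(\cdot)$ are absolute.

Let $n=r^6$.
Let $V$ be the union of disjoint sets $V_1,\ldots,V_r$, each consisting of $n$ \emph{sites}.
A \emph{tuple} is a set with one site from each~$V_i$.
Let $\cE$ be the set of all $n^r$ tuples, and let $\cE_v$ be the set of tuples that contain the site~$v$.

A \emph{monotone rule} assigns to each $H\subseteq\cE$ a set $A(H)\subseteq H$ of \emph{active} tuples, in such a way that $H\subseteq H'$ implies $A(H)\subseteq A(H')$.
An active tuple is \emph{isolated} if it meets no other active tuple.
Whether a tuple is active may depend on all of~$H$.

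Put
\[
\varepsilon=r^{-1/3},\qquad \eta=r^{-2/3},\qquad L=\lceil 1/\eta\rceil,\qquad J_0=1+2\ln r .
\]
For $x\ge0$, let $H_x$ contain each tuple independently with probability $p_x=e^{-x}r/n^{r-1}$.
A site then lies in $e^{-x}r$ tuples of $H_x$ on average.

\begin{proposition}
\label{prop:one-round}
Let $x$ be uniformly distributed in $[0,\varepsilon]$.
For every monotone rule, the expected number of isolated tuples of $H_x$ is at most
\[
\bigl(1+O(r^{-1/3}\ln^2r)\bigr)\,\frac{n}{er}.
\]
\end{proposition}

The idea of the proof is as follows.
A monotone rule cannot favor a tuple on account of its sites being free.
So along with the isolated tuples it must activate others that narrowly fail to be isolated, and those occupy sites as well.
The rule could try to save sites by making active tuples overlap heavily.
We show that this would make each of them depend on the presence of many others.
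A slight thinning of $H_x$ deactivates such tuples, which limits their use to a small range of~$x$.

\paragraph{Idle sites.}

Fix a monotone rule and a value of~$x$, and write $H=H_x$.
A site is \emph{idle} if no active tuple contains it.
Let $u_v(H)$ be the indicator that $v$ is idle, which is nonincreasing in~$H$.
Let
\[
\beta_v=\E\bigl[u_v(H)\bigm| H\setminus\cE_v\bigr]
\]
be the probability that $v$ is idle, given which of the tuples not containing $v$ are present.
For a tuple~$f$, define the vectors
\[
\beta_f=(\beta_v)_{v\in f}\qquad\text{and}\qquad U_f=(u_v(H-f))_{v\in f}.
\]
Neither depends on whether $f\in H$.
If $f$ is isolated then, by monotonicity, $U_f$ is the all-ones vector~$\vec1$.
For $z\in[0,1]^r$, write
\[
|z|=\sum_iz_i,\qquad \pi(z)=\prod_iz_i,\qquad J(z)=r-|z| .
\]

We measure the sensitivity of the rule by
\[
i_{v,g}=\Pr[g\in H\text{ and }u_v(H-g)\ne u_v(H)],
\qquad
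I(x)=\sum_{v\in V}\sum_{g\in\cE}i_{v,g}.
\]
Since $dp_x/dx=-p_x$, the Margulis--Russo formula shows that $I(x)$ is the derivative of $\sum_v\E u_v(H_x)$ with respect to~$x$.
This sum lies between $0$ and $rn$, so
\begin{equation}
\label{eqn:influence}
\frac1\varepsilon\int_0^\varepsilon I(x)\,dx\le\frac{rn}{\varepsilon}.
\end{equation}
Our error terms will be multiples of $\Delta(x)=r^4+r^2I(x)/n$.
By~\eqref{eqn:influence}, the average of $\Delta(x)$ over $[0,\varepsilon]$ is $O(r^4)$, whereas $n/r=r^5$.

The next lemma replaces the assumption of independence in the ALOHA calculation.

\begin{lemma}[\rm Comparison]
\label{lem:comparison}
For each tuple~$f$, let $F_f(H)\in\{0,1\}$ be a nondecreasing function of $H-f$.
Let $h(z)\in[0,1]$ and $G(z,w)\in[0,2]$ be defined for $z\in[0,1]^r$ and $w\in\{0,1\}^r$, and be $2$-Lipschitz in $z$ in the $\ell_1$ norm.
Suppose that for every~$z$,
\begin{equation}
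\label{eqn:hypothesis}
h(z)\,\pi(z)\le\E\,G(z,\xi),
\end{equation}
where $\xi_1,\ldots,\xi_r$ are independent bits with $\E\xi_i=z_i$.
Then
\[
\E\sum_{f\in H}F_f\,h(\beta_f)\,\one[U_f=\vec1]
\;\le\;
\E\sum_{f\in H}F_f\,G(\beta_f,U_f)+O(\Delta(x)).
\]
\end{lemma}

\begin{proof}
The summands for $f$ depend only on $H-f$.
On both sides, we may therefore replace $\E\sum_{f\in H}$ by $p_x\sum_{f\in\cE}\E$.

Fix~$f$.
We first prove an exact inequality for modified variables.
Let $H'$ be an independent copy of~$H$.
For $v\in f$, let $H^v$ agree with $H'$ on the tuples that meet $f\setminus\{v\}$, and with $H$ on all other tuples.
Let $S_v$ be the set of tuples whose intersection with $f$ is exactly~$\{v\}$.
Let $H^\circ$ be $H$ with all the tuples that meet $f$ in at least two sites removed.
Let $\cF$ be the information consisting of $H'$ and of the tuples of $H$ disjoint from~$f$.
Define
\[
\tilde U_v=u_v(H^v),\qquad
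\tilde\beta_v=\E[\tilde U_v\mid\cF],\qquad
\tilde F=F_f(H^\circ).
\]

Condition on~$\cF$.
The sets $H\cap S_v$, for $v\in f$, are independent.
The bit $\tilde U_v$ is a nonincreasing function of $H\cap S_v$ alone, and $\tilde F$ is a nondecreasing function of all these sets.
In particular, the bits $\tilde U_v$ are independent with means~$\tilde\beta_v$.
We claim that
\begin{equation}
\label{eqn:exact}
\E\bigl[\tilde F\,h(\tilde\beta)\,\one[\tilde U=\vec1]\bigm|\cF\bigr]
\le
\E\bigl[\tilde F\,G(\tilde\beta,\tilde U)\bigm|\cF\bigr].
\end{equation}
This is clear if $\pi(\tilde\beta)=0$.
Otherwise, let $\gamma(w)=\E[\tilde F\mid\cF,\tilde U=w]$ for the vectors $w$ of positive probability.
The sets $H\cap S_v$ remain independent given $\tilde U=w$.
By Harris's inequality applied to one such set, changing a coordinate of $w$ from $1$ to $0$ cannot decrease~$\gamma(w)$.
Thus $\gamma(w)\ge\gamma(\vec1)$.
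The left side of~\eqref{eqn:exact} equals $\gamma(\vec1)h(\tilde\beta)\pi(\tilde\beta)$, and the right side is at least $\gamma(\vec1)\,\E[G(\tilde\beta,\tilde U)\mid\cF]$.
So~\eqref{eqn:exact} follows from~\eqref{eqn:hypothesis}.

Next we bound the effect of the modifications.
We have
\begin{equation}
\label{eqn:overlap}
\Pr[H\ne H^\circ]\le\binom r2n^{r-2}p_x\le\frac{r^3}{n}.
\end{equation}
If $H=H^\circ$, then $f\notin H$ and $\tilde F=F_f$.
Let $\theta_{f,v}=\Pr[u_v(H)\ne u_v(H^v)]$.
It follows that $(\tilde F,\tilde U)=(F_f,U_f)$ except with probability at most $r^3/n+\sum_{v\in f}\theta_{f,v}$.
Given $H'$ and $H\setminus\cE_v$, the conditional means of $u_v(H)$ and $u_v(H^v)$ are $\beta_v$ and $\tilde\beta_v$, respectively.
Hence $\E|\beta_v-\tilde\beta_v|\le\theta_{f,v}$.
Since $h$ and $G$ are bounded and Lipschitz, returning to the original variables changes the expectation of each side of~\eqref{eqn:exact} by
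\[
O\Bigl(\frac{r^3}{n}+\sum_{v\in f}\theta_{f,v}\Bigr).
\]

It remains to multiply by $p_x$ and sum over~$f$.
The first term contributes $O(r^4)$, because $p_xn^r\le rn$.
For the second term, pass from $H$ to $H^v$ by resampling one tuple at a time.
Every intermediate set has the distribution of~$H$, and resampling a tuple $g$ changes $u_v$ with probability at most $2i_{v,g}$.
So $\theta_{f,v}$ is at most the sum of $2i_{v,g}$ over the tuples $g$ that meet $f\setminus\{v\}$.
For given $v$ and~$g$, at most $rn^{r-2}$ tuples $f\ni v$ are such that $g$ meets $f\setminus\{v\}$.
Therefore
\[
p_x\sum_f\sum_{v\in f}\theta_{f,v}\le 2p_x\,rn^{r-2}I(x)\le\frac{2r^2I(x)}{n},
\]
as required.
\end{proof}

\paragraph{Three kinds of isolated tuples.}

Let $H^-$ be obtained by keeping each tuple of $H$ independently with probability~$e^{-\eta}$.
It has the distribution of~$H_{x+\eta}$.
Call a tuple $f$ \emph{robust} if
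\[
\Pr\bigl[f\in A(H^-+f)\bigm|H\bigr]\ge\tfrac12 .
\]
The indicator of this property is a nondecreasing function of $H-f$.
A robust tuple that belongs to $H$ is active, because then $H^-+f\subseteq H$.
Call $f$ \emph{crowded} if $J(\beta_f)\ge J_0+1$.

Let $N_1$ be the number of isolated tuples that are crowded.
Among the other isolated tuples, let $N_2$ count those that are not robust and let $N_3$ count those that are.

\begin{lemma}
\label{lem:crowded}
$\E N_1\le I(x)/r^3+O(\Delta(x))$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:comparison} with
\[
F_f=\one[f\in A(H+f)],\qquad
h(z)=\min\{1,\max\{0,J(z)-J_0\}\},\qquad
G(z,w)=\frac{|w|}{r^3}.
\]
If $h(z)>0$, then $\pi(z)\le z_i\,e^{1-J(z)}\le z_i/r^2$ for every~$i$.
Averaging over $i$ gives~\eqref{eqn:hypothesis}.
Every crowded isolated tuple contributes $1$ to the sum on the left side of the lemma.
The sum on the right side is $r^{-3}\sum_{f\in A(H)}|U_f|$.
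A site counted by $|U_f|$ is idle in $H-f$ but not in~$H$.
Hence $\E\sum_{f\in A(H)}|U_f|\le I(x)$.
\end{proof}

\begin{lemma}
\label{lem:fragile}
The average of $\E N_2$ over $x\in[0,\varepsilon]$ is $O(r^{-1/3}\ln^2r)\cdot n/r$.
\end{lemma}

\begin{proof}
For $0\le z\le1$, let
\[
\psi(z)=\frac1{1+r(1-z)}\qquad\text{and}\qquad\Psi(z)=\int_0^z\psi(y)\,dy .
\]
The function $\psi$ is increasing and convex, and $\Psi(1)=\ln(1+r)/r$.
If $f$ is not crowded, then Jensen's inequality gives
\[
\sum_{v\in f}\psi(\beta_v)\ge\frac r{1+J(\beta_f)}\ge\frac r{J_0+2}.
\]
Let $f$ be counted by~$N_2$.
Given~$H$, with probability at least $\frac12$ the tuple $f$ is not active in~$H^-$.
All its sites are then idle in~$H^-$, since no other tuple meeting $f$ was active in~$H$.
Isolated tuples are disjoint, and $u_v(H^-)\ge u_v(H)$ for all~$v$.
It follows that
\begin{equation}
\label{eqn:fragile}
\frac{r}{2(J_0+2)}\,\E N_2\le\sum_v\E\bigl[\psi(\beta_v)\,(u_v(H^-)-u_v(H))\bigr].
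\end{equation}

Given $H\setminus\cE_v$ and $H^-\setminus\cE_v$, the conditional mean of $u_v(H)$ is~$\beta_v$.
The conditional mean of $u_v(H^-)$ is $\beta_v^-=\E[u_v(H^-)\mid H^-\setminus\cE_v]$, and $\beta_v^-\ge\beta_v$.
So the term for $v$ in~\eqref{eqn:fragile} equals
\[
\E[\psi(\beta_v)(\beta_v^--\beta_v)]\le\E\Psi(\beta_v^-)-\E\Psi(\beta_v).
\]
Let $\Phi(x)$ be the value of $\sum_v\E\Psi(\beta_v)$ for the parameter~$x$.
The variable $\beta_v^-$ is distributed as $\beta_v$ is for the parameter $x+\eta$.
Thus the right side of~\eqref{eqn:fragile} is at most $\Phi(x+\eta)-\Phi(x)$.
Since $0\le\Phi\le n\ln(1+r)$, we have
\[
\frac1\varepsilon\int_0^\varepsilon\bigl(\Phi(x+\eta)-\Phi(x)\bigr)\,dx
\le\frac1\varepsilon\int_\varepsilon^{\varepsilon+\eta}\Phi(x)\,dx
\le\frac\eta\varepsilon\,n\ln(1+r).
\]
The lemma follows, because $\eta/\varepsilon=r^{-1/3}$ and $J_0=O(\ln r)$.
\end{proof}

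\begin{lemma}
\label{lem:robust}
$\E N_3\le\bigl(1+O(r^{-1/3})\bigr)\frac n{er}+O(\Delta(x))$.
\end{lemma}

\begin{proof}
Let $\kappa=(J_0+2)/L$, which is at most $\frac12$ for large~$r$.
We apply Lemma~\ref{lem:comparison} with $F_f$ the indicator that $f$ is robust, and with
\[
h(z)=\min\{1,\max\{0,J_0+2-J(z)\}\},\qquad
G(z,w)=\frac{\pi(z)}{1-\kappa}\,\one[\,|w|\ge r-L\,].
\]
If $h(z)>0$, then the expected number of zeros in $\xi$ is $J(z)\le J_0+2$.
By Markov's inequality, $|\xi|\ge r-L$ with probability at least $1-\kappa$, which gives~\eqref{eqn:hypothesis}.
Every tuple counted by $N_3$ contributes $1$ to the sum on the left side of the lemma.

Let $M$ be the set of robust tuples $f\in H$ that satisfy $|U_f|\ge r-L$ and meet every other tuple of $H$ in at most one site.
By the count in~\eqref{eqn:overlap}, the last condition excludes at most $rn\cdot r^3/n=r^4$ tuples in expectation.
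We obtain
\begin{equation}
\label{eqn:robust}
\E N_3\le\frac1{1-\kappa}\,\E\sum_{f\in M}\pi(\beta_f)+O(\Delta(x)).
\end{equation}

Say that an active tuple $f$ \emph{owns} a site $v\in f$ if $v$ is idle in $H-f$.
A tuple $f\in M$ owns at least $r-L$ sites.
We show that it is the only owner of most of them.

Call a tuple $g\in H-f$ \emph{necessary} for $f$ if $f\notin A(H-g)$.
The event $f\in A(H^-+f)$ requires all the necessary tuples to be kept in~$H^-$.
Since $f$ is robust, there are at most $(\ln2)/\eta\le L$ of them.
Now suppose that a tuple $g\ne f$ owns a site $v\in f$.
Then $v$ is idle in $H-g$, so $g$ is necessary for~$f$.
Each such $g$ contains only one site of~$f$.
Thus at most $L$ sites of $f$ have an owner other than~$f$.

Put $s=r-2L$.
For each $f\in M$, choose a set $O_f$ of $s$ sites whose only owner is~$f$.
These sets are disjoint and contain no idle sites.
By the inequality of arithmetic and geometric means,
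\[
s\,\pi(\beta_f)\le s\prod_{v\in O_f}\beta_v\le\sum_{v\in O_f}\beta_v^s .
\]
Summing over $f\in M$ and using the definition of~$\beta_v$, we get
\[
s\,\E\sum_{f\in M}\pi(\beta_f)
\le\sum_v\E\bigl[\beta_v^s(1-u_v(H))\bigr]
=\sum_v\E\bigl[\beta_v^s(1-\beta_v)\bigr]
\le\frac{rn}{es}.
\]
The last step uses $\max_{0\le z\le1}z^s(1-z)=\frac1s(1-\frac1{s+1})^{s+1}\le\frac1{es}$.
So the first term on the right side of~\eqref{eqn:robust} is at most $rn/((1-\kappa)es^2)$.
Both $\kappa$ and $1-s/r$ are $O(r^{-1/3})$, which completes the proof.
\end{proof}

To obtain Proposition~\ref{prop:one-round}, add the bounds of Lemmas~\ref{lem:crowded}, \ref{lem:fragile} and~\ref{lem:robust}, averaged over~$x$.
By~\eqref{eqn:influence}, the average of $I(x)/r^3$ is at most $r^{-2/3}\cdot n/r$, and the average of $\Delta(x)$ is $O(r^{-1})\cdot n/r$.
This proves the proposition.

\paragraph{The adversary.}

We now replace each site by a copy of the cells of Section~\ref{sec:preliminaries}.
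This lets $r$ grow much more slowly than~$k$, so that few objects suffice.

\begin{theorem}
\label{thm:lower-bound}
For every $\delta>0$, there is a number $K$ with the following property.
Let $k\ge K$, $m\ge Kk^2$, $b\ge2k$ and $\frac{1+\delta}{ek}\le\rho\le1$.
For every randomized distributed queue-free scheduler on $m$ objects, there is a periodic generation pattern of type $(\rho,b)$, with transactions of weight at most~$k$, such that $\limsup_{t\to\infty}\E Q_t/t>0$.
\end{theorem}

\begin{proof}
Let $r=\min\{\lfloor\sqrt k\rfloor,\lfloor(m/k^2)^{1/5}\rfloor\}$, and let $q$ be the largest prime with $r(q+1)\le k$.
Below, $o(1)$ denotes quantities that tend to zero as $K\to\infty$, uniformly in the other parameters and in the scheduler.
Both $r$ and $k/r$ tend to infinity with~$K$.
The prime number theorem gives $rq=(1-o(1))k$.

We use one object for each pair consisting of a site and a cell.
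This takes $r^7q(q+1)\le r^5k^2\le m$ objects.
For a tuple $f$ and $y\in\mathbb Z_q^2$, the set $f\times B_y$ is a transaction type of weight $r(q+1)\le k$.
We say that a transaction of this type \emph{belongs to}~$f$.
Since the sets $B_y$ pairwise intersect, transactions that belong to $f$ and to $g$ collide exactly when $f\cap g\ne\emptyset$.

Let $P=\lceil(1+\varepsilon)rq/\rho\rceil$.
A set $H\subseteq\cE$ defines the following pattern.
In each of the rounds $1,P+1,2P+1,\ldots$, it generates one transaction of type $f\times B_y$ for each $f\in H$ and each $y\in\mathbb Z_q^2$.
Call $H$ \emph{balanced} if each site lies in at least $(1-2\varepsilon)r$ and at most $(1+\varepsilon)r$ of its tuples.
If $H$ is balanced, then the number of transactions using a given object that are generated in $t$ consecutive rounds is at most
\[
(1+\varepsilon)rq\,(t/P+1)\le\rho t+2k .
\]
So the pattern is of type $(\rho,b)$.
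It generates $q^2|H|\ge(1-2\varepsilon)q^2rn$ transactions in each period.

Take $H=H_x$ with $x$ uniform in $[0,\varepsilon]$, independently of the scheduler's random bits.
Given~$x$, the number of tuples at a site is binomial with mean between $(1-\varepsilon)r$ and~$r$.
By the Chernoff bound, $H$ is balanced except with probability at most $2r^7e^{-\varepsilon^2r/3}=o(1)$.

Fix the shared random bits, and fix private bits for every possible pair of a transaction type and a generation round.
This fixes all the plans, independently of~$H$, and the plans define an execution for every~$H$.
For a round~$t$, let $A(H)$ consist of the tuples to which some transaction invoked at round $t$ belongs.
This is a monotone rule, by Lemma~\ref{lem:monotone}.
The transactions that commit at round $t$ belong to distinct isolated tuples.
By Proposition~\ref{prop:one-round}, their expected number is at most $(1+o(1))n/(er)$.
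This holds for every round and every choice of the bits.
Hence the expected number of commits in a period is at most
\[
(1+o(1))\,\frac{Pn}{er}=(1+o(1))\,\frac{q^2rn}{e\rho\,rq}\le\frac{1+o(1)}{1+\delta}\,q^2rn .
\]
After $i$ periods, we therefore have
\[
\E\bigl[Q_{iP}\,\one[H\text{ is balanced}]\bigr]\ge i\,q^2rn\Bigl(1-\frac1{1+\delta}-o(1)\Bigr).
\]
If $K$ is large enough, the right side is at least $ci$, where $c>0$ does not depend on~$i$.
So for each~$i$, some balanced $H$ gives $\E Q_{iP}\ge ci$.
There are finitely many sets~$H$, and so one of them does this for infinitely many~$i$.
\end{proof}

\section{A Randomized Scheduler}
\label{sec:scheduler}

We present a scheduler for rates $\rho\le\frac{1-\delta}{ek}$, where $0<\delta<1$.
It groups transactions into batches by their generation rounds.
Most rounds are spent on serving one batch at a time, with an invocation probability that increases as the batch is expected to shrink.
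A small fraction of the rounds is reserved for the transactions that remain.

We first fix constants that depend only on~$\delta$.
Let $R=\lceil6/\delta\rceil$ and $\alpha=1/R$.
For $j\ge1$, let
\[
L_j=18R\cdot4^j\qquad\text{and}\qquad d_j=\frac{e^{-2^j}}{8L_j}.
\]
Let $N$ be the least integer with $e^{-\alpha N}\le d_1/2$.

Next we choose a number~$C$, which will bound the load of a batch at an object.
Write $C_i=(1-\alpha)^iC$ and $\sigma=\exp(-\alpha^3C_N/2)$.
We require
\begin{equation}
\label{eqn:C}
\delta C/2\ge2N+R+b,\qquad C_N\ge2,\qquad kN^2(kC)^N\sigma\le d_1/2 .
\end{equation}
Since $\sigma$ decreases exponentially in~$C$, we can choose $C=O(b+\log k)$.
In this Section, the constants in $O(\cdot)$ depend only on~$\delta$.

Let $W_0$ be the least multiple of $R$ such that
\[
(1-\alpha)W_0\ge\frac{ekC}{(1-\alpha)^2}+N,
\]
and let $W_j=L_jW_{j-1}$ for $j\ge1$.
For $a\ge0$, the \emph{frame} number $a$ of \emph{level}~$j$ consists of the rounds from $aW_j+1$ to $(a+1)W_j$.
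The transactions generated in such a frame form a \emph{batch of level}~$j$.

A round has \emph{level}~$0$ if its number is not divisible by~$R$.
It has \emph{level} $j\ge1$ if its number is an odd multiple of $R2^{j-1}$.
For $j\ge1$, a frame of level $j$ contains $W_j/(R2^j)$ rounds of level~$j$.
A frame of level $0$ contains $(1-\alpha)W_0$ rounds of level~$0$.
From these we form consecutive \emph{stages} $0,\ldots,N-1$, where stage $i$ has
\[
\ell_i=\Bigl\lceil\frac{ek\,\alpha C_i}{(1-\alpha)^2}\Bigr\rceil
\]
rounds.
The stages fit in the frame because $\sum_i\alpha C_i\le C$.
The algorithm is called \textsc{Autonomous-Scheduler}, and Figure~\ref{alg:autonomous} gives the code of a thread.

\begin{figure}[t]
\hrule\medskip
\noindent\texttt{Algorithm} \textsc{Autonomous-Scheduler}
\medskip\hrule\medskip
\noindent let $a_j$ be the number of the frame of level $j$ in which the transaction was generated

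\smallskip
\noindent\texttt{Level 0}:
\begin{enumerate}[nosep]
\item[] \texttt{for} $i=0,\ldots,N-1$ and each round of stage $i$ in frame $a_0+1$ of level $0$ \texttt{do}
\begin{enumerate}[nosep]
\item[] invoke the transaction with probability $1/(kC_i)$
\end{enumerate}
\end{enumerate}
\noindent\texttt{Level} $j$, for $j=1,2,\ldots$:
\begin{enumerate}[nosep]
\item[] \texttt{for} each round of level $j$ in frame $a_j+2$ of level $j$ \texttt{do}
\begin{enumerate}[nosep]
\item[] invoke the transaction with probability $1/(2W_{j-1})$
\end{enumerate}
\end{enumerate}
\medskip\hrule
\caption{\label{alg:autonomous}
The code of one thread.
All random choices are independent.
The thread pauses in all other rounds and stops when its transaction commits.}
\end{figure}

Frames are nested and $W_j\ge2W_{j-1}$, so a thread finishes each level before it starts the next.
The rounds of level $j$ in a frame of level $j$ are used by only one batch of that level.
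A transaction \emph{reaches level} $j\ge1$ if it is still pending when its thread finishes level $j-1$.

We have $W_0\le ekC/(1-\alpha)^3+2N+R$ and $(1-\alpha)^3\ge1-\delta/2$.
Together with~\eqref{eqn:C}, this gives
\[
\rho W_0+b\le(1-\delta/2)C+2N+R+b\le C .
\]
Since $kC\le W_0$, it follows that
\begin{equation}
\label{eqn:load}
\rho W_j+b\le CW_j/W_0\le W_j/k\qquad\text{for all }j\ge0 .
\end{equation}
In particular, at most $W_j$ transactions of a batch of level $j$ have types that meet a given type.

We use the following fact twice.
Suppose that each participant in a round is invoked independently with probability $1/y$, where $y>1$.
A participant that collides with at most $y-1$ others then commits with probability at least
\begin{equation}
\label{eqn:aloha}
\frac1y\Bigl(1-\frac1y\Bigr)^{y-1}\ge\frac1{ey}.
\end{equation}

\begin{lemma}
\label{lem:level-zero}
Every transaction reaches level $1$ with probability at most~$d_1$.
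\end{lemma}

\begin{proof}
Consider only the transactions of one batch of level~$0$.
Call an object \emph{$i$-good} if at most $C_i$ of them are pending and use this object once $i$ stages have been completed.
Let $\omega_i$ be the maximum, over the objects, of the probability of not being $i$-good.
By~\eqref{eqn:load}, we have $\omega_0=0$.

Fix an object $o$ used by the batch.
The transactions that use $o$ together use at most $kC$ objects.
Condition on a history of the first $i$ stages after which all these objects are $i$-good.
By~\eqref{eqn:aloha}, in each round of stage~$i$, each pending transaction using $o$ commits with probability at least $1/(ekC_i)$.
In one round, these commits are mutually exclusive.
So as long as more than $C_{i+1}$ such transactions are pending, one of them commits with probability at least $(1-\alpha)/(ek)$, whatever happened before.

If $o$ is not $(i+1)$-good, then this bound applied throughout the stage, and yet fewer than $\alpha C_i$ transactions using $o$ committed.
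We compare the number of commits with a binomial variable of mean $\mu=\ell_i(1-\alpha)/(ek)$, which satisfies $\alpha C_i\le(1-\alpha)\mu$.
By the Chernoff bound, the failure has conditional probability at most $e^{-\alpha^2\mu/2}\le\sigma$.
Hence $\omega_{i+1}\le kC\omega_i+\sigma$, and so $\omega_i\le N(kC)^N\sigma$ for $i\le N$.

Now fix a transaction.
The probability that one of its objects is not $i$-good for some $i<N$ is at most $kN^2(kC)^N\sigma\le d_1/2$.
Given a history in which the transaction starts stage $i$ with all its objects $i$-good, it survives the stage with probability at most $\exp(-\ell_i/(ekC_i))\le e^{-\alpha}$.
So it survives all the stages with good objects with probability at most $e^{-\alpha N}\le d_1/2$.
\end{proof}

\begin{lemma}[\rm Level invariant]
\label{lem:invariant}
For every $j\ge1$, every transaction reaches level $j$ with probability at most~$d_j$.
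\end{lemma}

\begin{proof}
We use induction on~$j$, with Lemma~\ref{lem:level-zero} as the base.
Assume the claim for~$j$, and fix a transaction~$T$.
Consider the transactions that collide with $T$ and lie in its batch of level $j$ but not in its batch of level $j-1$.
Let $Z$ be the number of them that reach level~$j$.
By~\eqref{eqn:load} and the inductive assumption, $\E Z\le W_jd_j$.
Hence $\Pr[Z>W_{j-1}]\le L_jd_j$.

Whether a transaction reaches level $j$ is determined by the random choices made at levels below $j$ by the threads of its own batch of level $j-1$.
The pattern is fixed in advance, so $Z$ is independent of the event that $T$ reaches level~$j$.

Suppose that $T$ reaches level $j$ and $Z\le W_{j-1}$.
By~\eqref{eqn:load}, fewer than $W_{j-1}$ transactions of its own batch of level $j-1$ collide with it.
So in each of its rounds of level~$j$, it collides with at most $2W_{j-1}-1$ participants.
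By~\eqref{eqn:aloha}, it survives the level with probability at most
\[
\exp\Bigl(-\frac{W_j}{R2^j}\cdot\frac1{2eW_{j-1}}\Bigr)
=\exp\Bigl(-\frac{9\cdot2^j}{e}\Bigr)
\le\frac{e^{-2^j}}8 .
\]
Thus $T$ reaches level $j+1$ with probability at most
\[
d_j\Bigl(L_jd_j+\frac{e^{-2^j}}8\Bigr)=d_j\,\frac{e^{-2^j}}4=d_{j+1},
\]
which completes the inductive step.
\end{proof}

\begin{theorem}
\label{thm:scheduler}
Let $0<\delta<1$, $k\ge1$ and $\rho\le\frac{1-\delta}{ek}$.
Suppose that \textsc{Autonomous-Scheduler}, with parameters $k$, $b$ and~$\delta$, is executed against an oblivious adversary of type $(\rho,b)$ whose transactions have weight at most~$k$.
Then every transaction has expected delay $O(k(b+\log k))$.
At every round, the expected number of pending transactions that use a given object is $O(b+\log k)$.
The constants depend only on~$\delta$.
In particular, the scheduler is stable.
\end{theorem}

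\begin{proof}
Put $d_0=1$.
By Lemma~\ref{lem:invariant}, a transaction commits with probability~$1$, and it commits at level $j$ with probability at most~$d_j$.
In that case its delay is less than $3W_j$.
We have $W_j=(18R)^j2^{j(j+1)}W_0$, while $d_j$ decreases doubly exponentially.
So the expected delay is at most
\[
\sum_{j\ge0}3W_jd_j=O(W_0)=O(k(b+\log k)).
\]

A transaction that is pending at a given round and eventually commits at level $j$ was generated within the last $3W_j$ rounds.
By~\eqref{eqn:load}, at most $3W_j/k$ transactions generated in these rounds use a given object.
The expected backlog at the object is therefore at most $\sum_{j\ge0}3W_jd_j/k=O(b+\log k)$.
\end{proof}

Finally, we combine the bounds.
For large weights, we use the division into heavy and light transactions from~\cite{BCKP}.

\begin{corollary}
\label{cor:threshold}
For all $k$ and~$m$,
\[
\max\Bigl\{\frac1{ek},\frac1{2e\sqrt m}\Bigr\}
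\le\rho^*(k,m)\le
\max\Bigl\{\frac2{k+1},\frac2{\lfloor\sqrt{2m}\rfloor}\Bigr\}.
\]
If $k\to\infty$ and $m/k^2\to\infty$, then $\rho^*(k,m)=\frac{1+o(1)}{ek}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:scheduler} gives $\rho^*\ge\frac1{ek}$, and Theorem~\ref{thm:lower-bound} then gives the asymptotic formula.
The inequality on the right is Theorem~1 of~\cite{BCKP}.
Its proof generates pairwise colliding transactions at an average of more than one per round, so it applies to randomized schedulers as well.

Now let $\rho<\frac1{2e\sqrt m}$.
Call a transaction \emph{light} if its weight is at most $\sqrt m$, and \emph{heavy} otherwise.
Treat rounds $2t-1$ and $2t$ as one step, and run two copies of \textsc{Autonomous-Scheduler} with steps in place of rounds.
Light transactions use the odd rounds and heavy ones use the even rounds.

Measured in steps, the light transactions form a pattern of type $(2\rho,b)$ with weights at most $\lfloor\sqrt m\rfloor$, so Theorem~\ref{thm:scheduler} applies to them.
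The transactions generated in $t$ steps have total weight at most $m(2\rho t+b)$, so at most $\sqrt m\,(2\rho t+b)$ of them are heavy.
Schedule the heavy ones as if they all used a single object, with rate $2\rho\sqrt m<1/e$ and burstiness $\lceil b\sqrt m\rceil$.
That system is stable by Theorem~\ref{thm:scheduler} with $k=1$.
By Lemma~\ref{lem:monotone}, the actual backlog of heavy transactions is no larger.
\end{proof}

\end{document}
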